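# Shooting Policies which are Stochastically Optimal to within One Kill

Claude

*Autonomous unpublished manuscript*

## Abstract

A vulnerable shooter, Red, engages Blue targets one at a time. Nash's index policy maximises his expected return. We ask whether one policy can be best for the whole distribution of that return. We assume that the targets are independent Markov processes which change only when engaged, that every duel ends, and that no target is worth more than $R$. Red has unlimited ammunition and observes his returns, which are undiscounted and come from the engagements he survives.

We construct an index policy, based on Lundberg's adjustment coefficient, whose return plus $R$ stochastically dominates the return of every policy. In general no policy achieves this with a smaller allowance than $R$. When all kills have equal value no allowance is needed, and Nash's policy stochastically maximises the number of kills. When unequal values are paid at the kills, Nash's policy matches every tail probability to within $\varepsilon$ given the allowance $R\{1+\frac12\log(1/\varepsilon)\}$, and the coefficient $\frac12$ is sharp.

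## 1 Introduction

In a multi-armed bandit problem one decides repeatedly which of several independent Markov processes to advance. Gittins and Jones (1974) showed that an index policy maximises the expected discounted reward, and Nash (1980) extended this to processes whose rewards interact multiplicatively. Glazebrook, Mitchell, Gaver and Jacobs (2004) used Nash's theorem to solve shooting problems in which each engagement may cost Red his life. Their models allow Red to learn about his targets and to damage them gradually. See also Glazebrook et al. (2007).

These results concern a mean. In their simulation study, Glazebrook et al. (2004, Section 6) noticed that the index policy also beat its rivals at every quartile, both of the return and of the number of kills. This prompts the question of the present paper: *can a single shooting policy be best at every quantile?* Think of a missile battery which turns back a raid once it has destroyed aircraft of total value $w$, where $w$ is known only to the attacker. The battery would like to maximise its chance of reaching $w$ for all $w$ at once.

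We answer the question for independent Markov targets of value at most $R$, under the assumptions summarised in the abstract and stated in Section 2. If all kills have equal value the answer is yes, and the policy is Nash's (Theorem 6). For unequal values the answer is yes up to an allowance of $R$, however many targets there are (Theorem 1), and this allowance is sharp (Theorem 7). A new index is needed. A priority rule which reverses the order it assigns to two risky states admits no allowance that is uniform in the number of targets (Theorem 8). Theorem 9 measures the shortfall of Nash's policy when each target pays only at its kill.

The stochastic optimality results we know for related problems need special structure. Righter and Shanthikumar (1989) impose monotonicity conditions on service time distributions. Nouiehed and Ross (2018) and Chen, Lin and Zhang (2022) study arms governed by two given distributions. For general Markov bandits with termination, Denardo, Park and Rothblum (2007) and Denardo, Feinberg and Rothblum (2013) find optimal priority rules for linear and exponential utilities, with a rule that depends on the utility. Cowan, Katehakis and Ross (2023) treat the expected payouts of halting bandits.

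The work closest in method is that of Gupta, Jiang, Scully and Singla (2019), which builds on Weber (1992) and on Dumitriu, Tetali and Winkler (2003). It implies that the Gittins policy minimises the expected *additive* cost of completing $k$ of $N$ Markov chains; see Scully and Terenin (2025). From this line of work we take the prevailing charge and the comparison with a problem of full information. Since survival probabilities multiply, we use the charges to define a change of measure, in the manner of the Cramér–Lundberg method of ruin theory (Asmussen and Albrecher, 2010). The remaining ingredient is the greedy bound of Dantzig (1957) for the knapsack problem.

Section 2 gives the model and the main theorem, which is proved in Section 3. Sections 4 and 5 treat equal and unequal values. Section 6 computes the index for particular models, and Section 7 discusses the scope of the results.

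## 2 A General Model

Red faces $N$ Blues and has unlimited ammunition.

(i) Blue $j$ has a countable state space $\Omega_j$ and a given initial state. Its state after $t$ engagements of the conflict is $X_j(t)$. A state may record damage, or Red's beliefs about the Blue.

(ii) While alive, Red repeatedly either chooses a Blue to engage or stops for good. A policy may use the whole history and may randomise.

(iii) Suppose Red engages Blue $j$ in state $x$. With probability $p_j(x;\rho,y)$ he survives, collects the return $\rho\ge0$, and the Blue moves to state $y$. Here $\rho$ ranges over a countable set, and Red observes $\rho$ and $y$. With the remaining probability Red is killed. The other Blues do not change.

(iv) Red's total return $W$ is the sum of the returns from the engagements he survives.

A factor $\beta<1$ can be included as a probability $1-\beta$ that the conflict is broken off before each engagement. We count this event as Red's death.

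Call a state *spent* if no sequence of possible transitions from it contains a positive return. A dead Blue is spent. The following assumptions hold throughout.

**Assumptions**

(1) For some $0<R<\infty$, the returns along any sequence of possible transitions of a single Blue sum to at most $R$.

(2) If Red engages one Blue repeatedly, then almost surely he is killed or the Blue is spent after finitely many engagements.

We say that a Blue *pays once* if every transition with a positive return leads to a spent state. This is not assumed unless stated.

We develop two indices together. Let $\phi(z)=e^z$ (the *exponential case*) or $\phi(z)=1+z$ (the *linear case*). Let Red engage Blue $j$ repeatedly from state $x$, collecting $\rho_1,\rho_2,\ldots$. For $s\ge0$ put

$$
u_j(x,s)=\sup_{\tau}E_x\Big[I(\text{Red survives }\tau\text{ engagements})\prod_{t=1}^{\tau}\phi(s\rho_t)\Big],\qquad v_j=\max(1,u_j), \tag{1}
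$$

where $\tau\ge1$ ranges over bounded stopping times. Backward induction for $\tau\le n$, followed by monotone convergence, gives

$$
u_j(x,s)=\sum_{\rho,y}p_j(x;\rho,y)\,\phi(s\rho)\,v_j(y,s). \tag{2}
$$

Define

$$
\sigma_j(x)=\sup\{s\ge0:\ u_j(x,s)\le1\}. \tag{3}
$$

We have $u_j(x,0)\le1$. For $\eta\ge0$ we have $\phi((s+\eta)\rho)\le e^{\eta\rho}\phi(s\rho)$, so Assumption (1) gives

$$
u_j(x,s)\le u_j(x,s+\eta)\le e^{\eta R}u_j(x,s).
$$

Thus $u_j(x,\cdot)$ is continuous and nondecreasing, and $1\le v_j(x,s)\le e^{sR}$. If $x$ is spent then $\sigma_j(x)=\infty$. Otherwise $u_j(x,s)\to\infty$ as $s\to\infty$, so $\sigma_j(x)$ is finite and $u_j(x,\sigma_j(x))=1$. Hence

$$
v_j(x,s)=1\quad\text{for } s\le\sigma_j(x),\qquad v_j(x,s)=u_j(x,s)\quad\text{for } s\ge\sigma_j(x). \tag{4}
$$

An *index policy* always engages a Blue with the smallest value of $\sigma_j\{X_j(t)\}$, breaks ties in any way, and stops when all Blues are spent.

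Consider first the linear case, for a Blue which pays once. In (1) we may suppose that $\tau$ stops on entry to a spent state. The expectation is then $1-P_x(\text{Red is killed by time }\tau)+sE_x(\text{return collected by time }\tau)$. With the convention $0/0=0$, it follows that

$$
\frac1{\sigma_j(x)}=\sup_\tau\frac{E_x(\text{return collected by time }\tau)}{P_x(\text{Red is killed by time }\tau)}=:G_j(x). \tag{5}
$$

This is Nash's index, as used by Glazebrook et al. (2004). We call the corresponding index policies *Nash policies*, and write $P_G$ for probabilities under any one of them.

In the exponential case we call $L_j(x)=1/\sigma_j(x)$ the *Lundberg index*, because (3) is an optimally stopped version of the equation for Lundberg's adjustment coefficient. The reciprocal of that coefficient is also the riskiness index of Aumann and Serrano (2008). We call the corresponding index policies *Lundberg policies*, and write $P_L$ and $E_L$ under any one of them.

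**Theorem 1** *Under Assumptions (1, 2), every policy $\nu$ satisfies*

$$
P_\nu(W\ge w)\le P_L(W>w-R)\qquad\text{for all real }w. \tag{6}
$$

*Consequently $E_\nu U(W)\le E_LU(W+R)$ for every nondecreasing function $U$. If $R$ and all returns are multiples of some $d>0$, then*

$$
P_\nu(W\ge w)\le P_L(W+R-d\ge w)\qquad\text{for all real }w. \tag{7}
$$

Note that the policy does not depend on $w$ or on $U$.

## 3 An auxiliary conflict – Red cannot be killed

This section applies to both choices of $\phi$. An engagement with a spent Blue earns nothing and affects no other Blue. Red can simulate it privately, stopping if the simulation kills him, without changing the law of $W$. After conditioning on any randomisation, we may therefore confine attention to deterministic policies which never engage a spent Blue.

The *charge* $S_j(t)$ of Blue $j$ is the largest value of $\sigma_j$ over the states it has occupied up to time $t$. It is finite exactly when the Blue is not spent. For a Blue in state $x$ with finite charge $s$, define

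$$
\tilde p_j(x,s;\rho,y)=p_j(x;\rho,y)\,\phi(s\rho)\,\frac{v_j(y,s)}{v_j(x,s)}. \tag{8}
$$

Since $s\ge\sigma_j(x)$, equations (2) and (4) show that these numbers sum to one. The charge after the transition is $s'=\max\{s,\sigma_j(y)\}$. Set $v_j(y,\infty)=1$ for spent $y$. Then

$$
v_j(y,s')=v_j(y,s), \tag{9}
$$

because both sides equal one when $s'>s$.

Under a new probability $\tilde P$, generate an independent trajectory for each Blue from (8), continuing until the Blue is spent, or for ever. Call each transition an *item*. Item $i$ has a return $\rho_i$, a charge $s_i$ (that of its Blue just before the transition), and a *cost*

$$
c_i=\log\phi(s_i\rho_i)\ge0.
$$

Charges are nondecreasing along each trajectory. For a finite set $A$ of items, write $\rho(A)$ and $c(A)$ for its total return and total cost.

Any policy can be run on these trajectories: an engagement with Blue $j$ takes the next item of trajectory $j$. Red is never killed in this auxiliary conflict, and the law of the items does not depend on his policy. Let $A_t$ be the set of items taken by time $t$, and put

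$$
V_t=\prod_{j=1}^N v_j\{X_j(t),S_j(t)\}\ \ge1.
$$

**Lemma 2** *Let $T$ be a stopping time for the history of a policy $\nu$, with $T=\infty$ if the policy stops before $T$ occurs. Then*

$$
P_\nu(T<\infty,\ \text{Red is alive at }T)=\tilde E\big[I(T<\infty)\,e^{-c(A_T)}/V_T\big]. \tag{10}
$$

**Proof** By (4), $V_0=1$. Multiply (8) along any history of $t$ survived engagements. By (9) the ratios telescope, so the probability of this history under $\tilde P$ is $e^{c(A_t)}V_t$ times its probability under $P_\nu$. Sum over the histories at which $T$ occurs. $\square$

Call time $t$ *settled* if $S_j(t)=\sigma_j\{X_j(t)\}$ for every $j$. Time $0$ is settled, and $V_t=1$ at every settled time.

**Lemma 3** *The following hold $\tilde P$-almost surely.*

*(a) For each finite $a$, only finitely many items have charge at most $a$.*

*(b) Under an index policy, no item in $A_t$ has a larger charge than an item outside $A_t$, and only one Blue is engaged between consecutive settled times.*

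*(c) Under an index policy, every finite set of items is contained in $A_t$ for some settled time $t$.*

**Proof** For (a), engage Blue $j$ alone. Its trajectory has an $(n+1)$st item of charge at most $a$ exactly when $S_j(n)\le a$. On such histories $e^{c(A_n)}\le e^{aR}$ and $V_n\le e^{aR}$. By the proof of Lemma 2,

$$
\tilde P\{S_j(n)\le a\}\le e^{2aR}\,P(\text{Red is alive and Blue }j\text{ is not spent after }n\text{ engagements}).
$$

The right side tends to zero by Assumption (2). Applying this to each $j$ and each integer $a$ proves (a).

At a settled time the index policy chooses a Blue $j$ whose charge $s$ is least. So long as each engagement leaves this Blue with $\sigma_j<s$, its charge remains $s$ and the policy must choose it again, because every other Blue $k$ has $\sigma_k=S_k\ge s$. As soon as an engagement leaves it with $\sigma_j\ge s$, the time is settled. Every item taken in this run has charge $s$, and every item not yet taken has charge at least $s$. This proves (b).

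By (a), each such run is finite. If some item were never taken, its Blue would never be spent and the policy would never stop. By (b) it would take infinitely many items of no greater charge, contrary to (a). This proves (c). $\square$

Put $\kappa=0$ in the exponential case and $\kappa=\frac12$ in the linear case. Every item satisfies

$$
c_i\le s_i\rho_i\le c_i(1+\kappa Rs_i). \tag{11}
$$

In the exponential case these are equalities. In the linear case they follow from $2z/(2+z)\le\log(1+z)\le z$ for $z\ge0$, together with $\rho_i\le R$.

**Lemma 4** *Let $A$ be a finite set of items, none of which has a larger charge than an item outside $A$. If a finite set $B$ of items satisfies $\rho(B)\ge\rho(A)+\kappa Rc(B)$, then $c(A)\le c(B)$.*

**Proof** We may suppose that $c(A)>0$, so that the largest charge $a$ in $A$ is positive. By (11), $\rho_i\ge c_i/a$ for $i\in A$, while $\rho_i\le c_i/a+\kappa Rc_i$ for $i\notin A$. Therefore

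$$
\kappa Rc(B)\le\rho(B\setminus A)-\rho(A\setminus B)\le\frac{c(B)-c(A)}{a}+\kappa Rc(B).\qquad\square
$$

Now let

$$
C(w)=\inf\{c(B):\ B\text{ is a finite set of items with }\rho(B)\ge w\},
$$

with $\inf\emptyset=\infty$. This is the cost of reaching $w$ for someone who sees all the trajectories and may select items freely.

**Lemma 5** *Every policy $\nu$ satisfies*

$$
P_\nu(W\ge w)\le\tilde E\,e^{-C(w)}. \tag{12}
$$

*For every $h>0$, every index policy $\mu$ satisfies*

$$
P_\mu(W>w-R-\kappa Rh)\ge\tilde E\big[e^{-C(w)}I\{C(w)<h\}\big]\ge\tilde E\,e^{-C(w)}-e^{-h}. \tag{13}
$$

**Proof** Let $T$ be the first time at which the accumulated return is at least $w$. By Assumption (2) the real conflict is almost surely finite, so $P_\nu(W\ge w)$ is the left side of (10). On $\{T<\infty\}$ we have $c(A_T)\ge C(w)$ and $V_T\ge1$. This gives (12).

The second inequality in (13) is immediate. For the first, put $w'=w-\kappa Rh$. If $w'<R$ the left side is one. Otherwise let $T$ be the first *settled* time at which the accumulated return exceeds $w'-R$. Then $T>0$. If $T$ is finite, the return at the preceding settled time was at most $w'-R$, and only one Blue has been engaged since. Assumption (1) therefore gives $\rho(A_T)\le w'$.

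Suppose that $C(w)<h$, and take any finite $B$ with $\rho(B)\ge w$ and $c(B)<h$. Lemma 3(c) shows that $T<\infty$. Moreover

$$
\rho(B)\ge w'+\kappa Rh\ge\rho(A_T)+\kappa Rc(B).
$$

Lemmas 3(b) and 4 give $c(A_T)\le c(B)$. Taking the infimum over $B$ yields $c(A_T)\le C(w)$. Since $V_T=1$, the result follows from Lemma 2. $\square$

**Proof of Theorem 1** Take the exponential case, in which $\kappa=0$, and let $h\to\infty$ in Lemma 5. We obtain

$$
P_\nu(W\ge w)\ \le\ \tilde E\,e^{-C(w)}\ \le\ P_L(W>w-R). \tag{14}
$$

This proves (6), and the statement about $U$ is the usual consequence of stochastic ordering. If $W$, $R$ and $w$ are multiples of $d$, then $W>w-R$ is equivalent to $W+R-d\ge w$. Neither side of (7) changes when $w$ is rounded up to a multiple of $d$, so (7) holds for all $w$. $\square$

## 4 Equal values – Red counts his kills

Suppose that Blue $j$ pays once, and that its payment is a fixed amount $R_j$. The exponential version of (1) at $s$ then equals the linear version at $(e^{sR_j}-1)/R_j$. Hence

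$$
L_j(x)=\frac{R_j}{\log\{1+R_j/G_j(x)\}}. \tag{15}
$$

When the $R_j$ are equal, the two indices rank all states in the same way.

Now let each Blue pay $1$ when it is killed and nothing otherwise, so that $W$ is the number of kills which Red survives. Let Red engage Blue $j$ alone until the duel ends. Let $M_j$ be the least value of $G_j/(1+G_j)$ over the states in which he engages it, reading this ratio as $1$ when $G_j=\infty$. Introduce independent random variables $Y_1,\ldots,Y_N$ with

$$
P(Y_j=y)=y^{-1}P(\text{Red wins the duel with Blue }j,\ M_j=y),\qquad 0<y\le1, \tag{16}
$$

and with any remaining mass at $0$. The proof below shows that this is a probability distribution. Write $Y_{(1)}\ge\cdots\ge Y_{(N)}$ for the ordered values.

**Theorem 6** *Under Assumptions (1, 2), with unit value for every kill, each Nash policy maximises $P(W\ge k)$ simultaneously for all $k$. The maximum is*

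$$
P_G(W\ge k)=E\big[Y_{(1)}Y_{(2)}\cdots Y_{(k)}\big],\qquad 1\le k\le N. \tag{17}
$$

**Proof** By (15) a Nash policy is a Lundberg policy. Take $R=1$ and $w=k$ in (14). Since $W>k-1$ means $W\ge k$, this proves optimality and gives $P_G(W\ge k)=\tilde E\,e^{-C(k)}$.

Each trajectory has at most one item with a positive return. Let $Y_j=e^{-s}$ if trajectory $j$ has such an item and its charge is $s$, and let $Y_j=0$ if it has none. These variables are independent under $\tilde P$, and $e^{-C(k)}$ is the product of the $k$ largest.

It remains to identify their laws. By (15), $e^{-\sigma_j}=G_j/(1+G_j)$. Thus a duel ending in a kill at charge $s$ has $M_j=e^{-s}$. By the proof of Lemma 2, the probability of such a history under $\tilde P$ is $e^s$ times its real probability. This gives (16). $\square$

**Comments**

(a) Call a Blue *one-shot*, with success probability $y$, if a single engagement kills it with probability $y$ and kills Red otherwise. By (17), Red's optimal number of kills has the same distribution as against one-shot Blues whose success probabilities $Y_j$ are revealed in advance. No monotonicity of the learning or damage process is needed.

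(b) Suppose that Red's only risk is the probability $1-\beta$ that the conflict is broken off before each engagement. Then $P(W\ge k)=E\beta^{T_k}$, where $T_k$ is the time of the $k$th kill in an uninterrupted conflict. In scheduling language, the Gittins policy is known to maximise $\sum_kE\beta^{T_k}$, where $T_k$ is the $k$th completion time. Theorem 6 shows that it maximises each term separately.

## 5 Unequal values – what Red must concede

We first show that no policy of any kind improves on the allowance in Theorem 1.

**Theorem 7** *Let $R=md$, where $m\ge2$ is an integer. There is a force of $2m-1$ one-shot Blues, with values $R-d$ and $R$, for which no policy $\mu$ and no $\Delta<R-d$ satisfy*

$$
P_\nu(W\ge w)\le P_\mu(W+\Delta\ge w)\qquad\text{for all }w\text{ and all }\nu. \tag{18}
$$

*Thus (7) is sharp. Letting $m\to\infty$ with $R$ fixed shows that no allowance smaller than $R$ is valid in general.*

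**Proof** Take $m$ cheap Blues with value $R-d$ and success probability $y\in(0,1)$. Take $m-1$ dear Blues with value $R$ and success probability $z$, where $y^{m/(m-1)}<z<y$. Suppose that (18) holds.

We show by induction on $k\le m$ that, while Red survives, the first $k$ engagements of $\mu$ are almost surely with cheap Blues. Assume this for $k-1$, and put $w=k(R-d)$. Engaging cheap Blues reaches $w$ with probability $y^k$. Since $w-\Delta>(k-1)(R-d)$, policy $\mu$ must win a $k$th engagement to achieve $W+\Delta\ge w$. Hence

$$
P_\mu\{W+\Delta\ge k(R-d)\}\le y^k, \tag{19}
$$

with equality only if its $k$th engagement is almost surely with a cheap Blue. Inequality (18) forces equality, which completes the induction.

Finally, $m(R-d)=(m-1)R$. Engaging the dear Blues reaches this level with probability $z^{m-1}>y^m$. So (19) with $k=m$ contradicts (18). $\square$

Next we show that the ranking given by $L$ is forced on any priority rule with a bounded allowance. By taking a disjoint union we may give all Blues one state space, and we drop the subscript $j$. Call a state *risky* if it is not spent and an engagement in it kills Red with positive probability. A policy *prefers $x$ to $y$* if it never engages a Blue in state $y$ while some Blue is in state $x$.

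**Theorem 8** *Let $x$ and $y$ be risky states with $L(x)<L(y)$. For every $\Delta\ge0$ there is a finite force of Blues, each starting in $x$ or $y$, for which (18) fails for every policy $\mu$ which prefers $x$ to $y$.*

**Proof** Work in the exponential case. Put $s=\sigma(y)<\sigma(x)$ and $q=u(x,s)$. The function $u(x,\cdot)$ is convex, being a supremum of convex functions. Since $u(x,0)<1$ and $u(x,\sigma(x))=1$, we have $q<1$. Choose $n$ with

$$
q^n<\tfrac12e^{-s(\Delta+R)}. \tag{20}
$$

Take $n$ Blues starting in $x$ and $M$ starting in $y$, where $M$ is chosen below. Put $w_0=(n+1)R$ and $w=w_0+\Delta$.

Let $\mu$ prefer $x$ to $y$, and let $W_t$ be the return accumulated by time $t$. Set $f_j(t)=q$ if Blue $j$ started in $x$ and has not yet been engaged. Otherwise set $f_j(t)=v\{X_j(t),s\}$. By (2),

$$
Z_t=I(\text{Red is alive at }t)\,e^{sW_t}\prod_jf_j(t)
$$

is a nonnegative supermartingale, and $Z_0=q^n$. To collect $w_0$, Red must engage a Blue which started in $y$. Before doing so he must have engaged all $n$ Blues which started in $x$. So $Z_t\ge e^{sw_0}$ when $W_t$ first reaches $w_0$, and optional stopping gives

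$$
P_\mu(W+\Delta\ge w)=P_\mu(W\ge w_0)\le q^ne^{-sw_0}. \tag{21}
$$

Now let $\nu$ take in turn the Blues which start in $y$. It engages each once, and then continues with it for as long as its state has $\sigma<s$. Under $\tilde P$ these runs are finite by Lemma 3(a). All their items have charge $s$, and they end at settled times. Their returns $\xi_1,\ldots,\xi_M$ are independent and identically distributed in $[0,R]$.

By Lemma 2, $\tilde E\,e^{-s\xi_1}$ is the real probability of surviving one run, which is less than one. Hence $\tilde P(\xi_1>0)>0$, and we can choose $M$ with $\tilde P(\xi_1+\cdots+\xi_M\ge w)\ge\frac12$. Apply Lemma 2 at the end of the first run which brings the total to at least $w$. The total is then at most $w+R$, so

$$
P_\nu(W\ge w)\ge\tfrac12e^{-s(w+R)}.
$$

By (20), this exceeds the bound in (21). $\square$

Nash's index can reverse the Lundberg ranking, as Table 1 below shows. Nash policies therefore have no bounded allowance in general. The allowance they need nevertheless grows only slowly as one moves into the tail.

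**Theorem 9** *Under Assumptions (1, 2), suppose that every Blue pays once. For every policy $\nu$, every real $w$ and every $\varepsilon\in(0,1)$,*

$$
P_\nu(W\ge w)\le P_G\Big(W>w-R\big\{1+\tfrac12\log(1/\varepsilon)\big\}\Big)+\varepsilon. \tag{22}
$$

*If $b<\frac12$, there is no constant $a$ for which (22) holds in all such problems with $a+b\log(1/\varepsilon)$ in the braces.*

**Proof** By (5), inequality (22) is the linear case of Lemma 5 with $h=\log(1/\varepsilon)$.

For the second statement we may take $R=1$, $a>0$ and $0\le b<\frac12$. Since $1/\log(1+1/g)-g\to\frac12$ as $g\to\infty$, we can choose $g>0$ such that $\ell=\log(1+1/g)$ satisfies $g<1/\ell-b$. Choose $g'$ strictly between $g$ and $1/\ell-b$, and put $\ell'=\delta^{-1}\log(1+\delta/g')$. As $\delta\to0$ we have $1/\ell'\to g'$. We may therefore fix $\delta\in(0,1)$ with $1/\ell'<1/\ell-b$, that is,

$$
\ell'(1-b\ell)>\ell. \tag{23}
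$$

Take $k$ one-shot Blues with value $1$ and success probability $e^{-\ell}$. Their Nash index is $g$. Add at least $k/\delta$ one-shot Blues with value $\delta$ and success probability $e^{-\ell'\delta}$. Their Nash index is $g'>g$, so a Nash policy engages them first. Consequently $P_G(W>z)\le e^{-\ell'z}$ for all $z<k$.

Engaging the Blues of value $1$ first gives $W\ge k$ with probability at least $e^{-k\ell}$. With $w=k$ and $\varepsilon=\frac12e^{-k\ell}$, the proposed inequality would imply

$$
\tfrac12e^{-k\ell}\le\exp\big[-\ell'\{k(1-b\ell)-a-b\log2\}\big].
$$

By (23) this is false for large $k$. $\square$

## 6 Particular models and a numerical illustration

**Red learns about Blue types.** In Model 1 of Glazebrook et al. (2004), Blue $j$ has type $b$ with prior probability $\Pi^j_b$, independently of the other Blues. Type $b$ has value $R_b$ and is killed by a shot with probability $r_b$. We use the variant from their numerical study, in which a Blue which survives the shot kills Red with probability $\theta_b$. One engagement with type $b$ gives a kill, ends Red's conflict, or is inconclusive, with respective probabilities

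$$
\alpha_b=\beta r_b,\qquad\gamma_b=1-\beta+\beta(1-r_b)\theta_b,\qquad\lambda_b=1-\alpha_b-\gamma_b.
$$

Our assumptions hold with $R=\max_bR_b$ whenever every $\lambda_b<1$. The state of a living Blue is its number $n$ of inconclusive engagements. In (1) it suffices to consider rules which stop at a kill or after $m$ further engagements. For a state which is not spent, this gives $L_j(n)=\sup_{m\ge1}1/s_m$, where $s_m$ is the unique nonnegative root of

$$
\sum_b\Pi_b^j\,\lambda_b^n\,\frac{1-\lambda_b^m}{1-\lambda_b}\,\big\{\alpha_b(e^{sR_b}-1)-\gamma_b\big\}=0. \tag{24}
$$

Replacing $e^{sR_b}-1$ by $sR_b$ recovers Nash's index. Theorem 1 applies to any number of types and any priors, as does Theorem 6 when all $R_b=1$.

Table 1 gives both indices, rounded to integers, for Blues known to be of each of the five types in that study, with $\beta=0.95$.

| $b$ | $r_b$ | $\theta_b$ | $R_b$ | $G$ | $L$ |
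|---|---|---|---|---|---|
| 1 | 0.9 | 0.2 | 50 | 620 | 644 |
| 2 | 0.7 | 0.3 | 125 | 613 | 674 |
| 3 | 0.5 | 0.4 | 250 | 495 | 611 |
| 4 | 0.3 | 0.5 | 500 | 373 | 588 |
| 5 | 0.1 | 0.6 | 1000 | 169 | 517 |

Table 1: The indices $G=R_b\alpha_b/\gamma_b$ and $L=R_b/\log(1+\gamma_b/\alpha_b)$

The two indices disagree about types 1 and 2, so Theorem 8 applies to Nash policies for these types. With all five types present, $R=1000$ exceeds the mean returns reported in the study, and (6) is informative only in the upper tail. It is strongest when Red can expect many kills.

**Red inflicts accumulating damage.** In Model 2 of the same paper each Blue has a fixed value, so (15) converts Nash's index directly. Suppose that a Blue's next damage state is stochastically increasing in its present one, and that its lethality decreases with damage. Theorem 6 of Glazebrook et al. (2004) then states that $G_j(k)=R_jZ_k^j/(1-Z_k^j)$. Here $Z_k^j$ is the probability that Red wins a duel with Blue $j$ begun at damage level $k$. It follows that

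$$
L_j(k)=\frac{R_j}{\log(1/Z_k^j)}.
$$

## 7 Extensions and comments

(a) Red might also be credited with a Blue killed in the engagement which kills him. His return $W^+$ then lies between $W$ and $W+R$, and Theorem 1 gives

$$
P_\nu(W^+\ge w)\le P_L(W^+>w-2R).
$$

We do not know the best allowance under this convention. The exact optimality of Theorem 6 is lost. To see this, take $\beta=1$, independent simultaneous shots, and two Blues of unit value with $(r,\theta)=(1,\frac12)$ and $(\frac12,\frac1{10})$. Red can be certain of one kill only by starting with the first Blue, after which his chance of two kills is at most $\frac12$. Fighting the second Blue first gives two kills with probability $\frac9{11}$.

(b) The proofs require that Red observe his returns. They cover a shoot-look-shoot model in which Red may misjudge a Blue's type but always sees a kill. They do not cover Model 3 of Glazebrook et al. (2004) when kills are hidden. Nor do they cover a finite supply of bullets, or the distribution of a return whose terms are multiplied by $\beta^t$.

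(c) Theorem 6 also answers a question for the Blue commander. Suppose that the model of Section 2 describes the conflict, and that a Blue and Red cannot kill each other in the same engagement. The commander may require the probability of losing $k$ or more units to be at most $\varepsilon$, whatever policy Red adopts. By (17), a force meets this requirement if and only if $E[Y_{(1)}\cdots Y_{(k)}]\le\varepsilon$. This can be checked from the $N$ separate duels, and the same Red policy is the worst case for every $k$.

## References

Asmussen, S. and Albrecher, H. (2010). *Ruin Probabilities*, 2nd edition. World Scientific.

Aumann, R. J. and Serrano, R. (2008). An economic index of riskiness. *J. Political Economy* 116, 810–836.

Chen, Z., Lin, Y. and Zhang, J. (2022). A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821.

Cowan, W., Katehakis, M. N. and Ross, S. M. (2023). Optimal activation of halting multi-armed bandit models. arXiv:2304.10302.

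Dantzig, G. B. (1957). Discrete-variable extremum problems. *Oper. Res.* 5, 266–288.

Denardo, E. V., Feinberg, E. A. and Rothblum, U. G. (2013). The multi-armed bandit, with constraints. *Ann. Oper. Res.* 208, 37–62.

Denardo, E. V., Park, H. and Rothblum, U. G. (2007). Risk-sensitive and risk-neutral multiarmed bandits. *Math. Oper. Res.* 32, 374–394.

Dumitriu, I., Tetali, P. and Winkler, P. (2003). On playing golf with two balls. *SIAM J. Discrete Math.* 16, 604–615.

Gittins, J. C. and Jones, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*, 241–266. North-Holland.

Glazebrook, K. D., Kirkbride, C., Mitchell, H. M., Gaver, D. P. and Jacobs, P. A. (2007). Index policies for shooting problems. *Oper. Res.* 55, 769–781.

Glazebrook, K. D., Mitchell, H. M., Gaver, D. P. and Jacobs, P. A. (2004). The analysis of shooting problems via generalised bandits. Technical report, Naval Postgraduate School.

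Gupta, A., Jiang, H., Scully, Z. and Singla, S. (2019). The Markovian price of information. *Proc. IPCO 2019*. arXiv:1902.07856.

Nash, P. (1980). A generalized bandit problem. *J. Roy. Statist. Soc. B* 42, 165–169.

Nouiehed, M. and Ross, S. M. (2018). A conjecture on the Feldman bandit problem. *J. Appl. Probab.* 55, 318–324.

Righter, R. and Shanthikumar, J. G. (1989). Scheduling multiclass single server queueing systems to stochastically maximize the number of successful departures. *Probab. Engrg. Inform. Sci.* 3, 323–333.

Scully, Z. and Terenin, A. (2025). The Gittins index: a design principle for decision-making under uncertainty. arXiv:2506.10872.

Weber, R. R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* 2, 1024–1033.
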